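# Adaptive Discovery of Sparse Signals with Uncalibrated Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The limits of adaptive sparse signal detection are determined for the case where each of $n$ sensors has its own unknown noise level. Suppose that a fraction $n^{-\beta}$ of the sensors see a signal, that the total sensing energy is $n$, and that $k\ge3$ looks are taken. Reliable detection is shown to be possible if and only if the total signal to noise ratio grows faster than $n^{\beta/\gamma}$. Without feedback $\gamma=(k-1)/2$, while with full feedback $\gamma$ grows like $e^2(k-1)!/2^{k-1}$. The threshold is found for every intermediate number of stages as well. As a consequence, about $\log\log n/\log\log\log n$ looks are necessary and sufficient to detect every signal that calibrated sensors could detect with unlimited feedback, and the required number is determined to within one look.**

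## I. Introduction

Sensors in a large network rarely share a common, known noise level, and neither do the genes on a microarray. When only a few measurements can be made at each location, a large reading is therefore ambiguous. It may indicate a signal or merely a noisy sensor.

For known noise levels, Haupt, Castro and Nowak [1] showed that sparse signal detection benefits from taking several looks at the signal. After each look their procedure discards the locations with negative readings and moves the sensing energy to the rest. With $\log_2\log n$ refinements, it detects amplitudes far below the order $\sqrt{\log n}$ required by a single uniform look [2].

This refinement rule never uses the noise level. It would make the same decisions if the output of each sensor were multiplied by a different unknown positive constant. Calibration enters only in the final test. This suggests the question studied here: can feedback replace calibration altogether, and how many looks does it take?

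We give matching upper and lower bounds. Each look contributes one degree of freedom for judging the noise of a sensor. Without feedback these contributions add, and the relevant exponent is linear in the number of looks. With feedback the stages multiply each other's effect, and the exponent grows factorially. The lower bounds cover all sensing strategies and all tests.

Section II sets out the model, and Section III reviews earlier work. The proposed procedure is described in Section IV and the results are stated in Section V. Section VI gives closing remarks, and the Appendix contains the proofs.

## II. Signal and Observation Models

We use the multiple-look model of [1], with unknown noise levels $\sigma_i>0$:

$$Y_i^{(j)}=\phi_i^{(j)}x_i+\sigma_iZ_i^{(j)},\qquad i=1,\dots,n,\quad j=1,\dots,k. \tag{1}$$

The $Z_i^{(j)}$ are iid $\mathcal N(0,1)$. The sensing vectors $\phi^{(j)}$ are non-negative and satisfy $\sum_j\|\phi^{(j)}\|^2\le n$ on every run. Here $k$ counts all of the looks.

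A procedure has *$m$ stages* if the looks are divided in advance into $m$ consecutive nonempty groups, and the sensing vectors in each group depend only on earlier groups and on a random seed. Thus $m=k$ is full feedback. The case $m=1$ is non-adaptive sensing, with an arbitrary and possibly non-uniform allocation of energy.

Fix $\beta\in(1/2,1)$, put $\epsilon=n^{-\beta}$, and let $s_1,\dots,s_n$ be iid Bernoulli$(\epsilon)$. For $\mu=\mu(n)>0$, let $\Theta(s)$ be the set of pairs $(x,\sigma)$ such that

$$x_i=0\ \text{ if } s_i=0,\qquad |x_i|\ge\mu\sigma_i\ \text{ if } s_i=1. \tag{2}$$

The risk of a procedure is the sum of its Type I and Type II errors,

$$R=\sup_\sigma \Pr\nolimits_{0,\sigma}(\text{reject})+\mathbb E_s\sup_{(x,\sigma)\in\Theta(s)}\Pr\nolimits_{x,\sigma}(\text{accept}).$$

We write $R^*$ for its infimum over procedures with $k$ looks and $m$ stages. We refer to $n^{1-\beta}\mu^2$ as the total signal to noise ratio (SNR).

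## III. Detection Thresholds for Calibrated Sensors

The procedure of [1] was developed into distilled sensing in [3], where it detects signals of sufficiently large constant amplitude and localizes signals with $\mu\to\infty$. The fundamental limit was studied by Castro [4].

*Theorem 3.1 ([4, Thm. 3.1 and Prop. 3.3]): Let all $\sigma_i=1$, let the energy be $n$, and allow unlimited looks. Suppose $x$ has exactly $\nu$ nonzero entries, each equal to $\mu>0$. If the worst-case sum of errors is at most $\eta$, then $\nu\mu^2\ge2\log(1/(2\eta))$. If $\nu>\log\log\log n$ and $\nu\mu^2>32\log\log\log n$, the sum of errors can be made to vanish.*

The same lower bound argument applies to random supports, where convexity bounds the Kullback–Leibler divergence by $n\epsilon\mu^2/2$. Hence

$$n^{1-\beta}\mu^2\to\infty \tag{3}$$

is necessary even with calibrated sensors and unlimited looks.

The upper bound in [4] confines the energy to a pool just large enough to contain some signal, an idea we borrow. With such a pool and a maximum test, one calibrated look succeeds when $n^{1-\beta}\mu^2/\log n\to\infty$. So for calibrated sensors and known $\beta$, feedback is worth at most a logarithmic factor in SNR. Sequential search with known distributions is studied in [5]. For the related problem of finding the best coins, order $\log^*n$ rounds are known to be necessary and sufficient [6].

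Without feedback, minimax detection rates are known for unequal but known variances [7], and sparsity testing with a single unknown variance is treated in [8]. The closest work on unknown, unequal variances is that of Delaigle, Hall and Jin [9]. They apply Higher Criticism to Student statistics, with a number of replicates polynomial in the dimension. The use of a first stage to learn a variance goes back to Stein [10]. We know of no earlier detection threshold for the adaptive model (1).

One might hope simply to Studentize the final test of [1]. This does not work.

*Proposition 3.2: Collect data from (1) by the sensing rule of [1], with $k=O(\log\log n)$ looks. If $\mu\le(\log n)^C$ for a fixed $C$, then $R\to1$ for every final test.*

## IV. Studentized Testing and Resampling

For $h=1,\dots,m$ define

$$j_h=k-m+h,\qquad d_h=\frac{j_h-1}{2},\qquad g_h=d_h(1+g_{h-1}),\quad g_0=0. \tag{4}$$

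Look $j_h$ is the latest at which stage $h$ can end. The sequence $g_h$ is nondecreasing, and its last term is

$$\gamma=\gamma(k,m):=g_m=\sum_{l=1}^m\frac{(k-1)(k-2)\cdots(k-l)}{2^l}. \tag{5}$$

Since $\gamma(k,k)=\gamma(k,k-1)$, it is enough to give a procedure for $m\le k-1$.

The procedure begins with $k-m$ looks at zero gain, which record pure noise. It then raises the gain rapidly, and retains a sensor as long as its whole record is nearly proportional to the sequence of gains. Each refinement is a two-sided Student test for regression through the origin.

> **Algorithm 1: Studentized Testing and Resampling.**
>
> **Input:** looks $k$; stages $m\le k-1$; pool size $N$; parameters $G>0$ and $r\ge1$.
>
> **Initialize:** $I^{(1)}\leftarrow\{1,\dots,N\}$. Set $a_j=0$ for $j\le k-m$, and $a_{j_h}=(2^hG\,r^{g_{h-1}})^{1/2}$. Take $k-m$ looks at zero gain.
>
> **Refinement: for** $h=1$ **to** $m$ **do**
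>
> 1. Take look $j_h$, with gain $a_{j_h}$ on $I^{(h)}$ and zero elsewhere. If this would exceed the energy budget, abort instead and output $\emptyset$.
> 2. For $i\in I^{(h)}$, let $S_{i,h}$ be the squared sine of the angle between $(Y_i^{(1)},\dots,Y_i^{(j_h)})$ and $(a_1,\dots,a_{j_h})$.
> 3. $I^{(h+1)}\leftarrow\{i\in I^{(h)}:S_{i,h}\le r^{-1-g_{h-1}}/16\}$.
>
> **Output:** $I^{(m+1)}$. Declare a signal if the output is nonempty.

The recursion (4) has an informal explanation. Let $r$ be the SNR available per member of the pool. If a fraction $q$ of the pool remains, each survivor can be observed at SNR $r/q$. A null sensor imitates a signal of that strength with probability about $(q/r)^{d_h}$. The surviving fraction after $h$ stages is therefore about $r^{-g_h}$, and detection requires $r^{-\gamma}\ll\epsilon$.

## V. Main Results

The first result gives the threshold for a fixed number of looks.

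*Theorem 5.1: Fix $k\ge3$ and $1\le m\le k$, and put*

$$\lambda_n=\mu^2\,n^{1-\beta-\beta/\gamma(k,m)}.$$

*Then $R^*\to0$ if and only if $\lambda_n\to\infty$, in which case Algorithm 1, suitably tuned, has vanishing risk. Moreover, for every $n\ge4$,*

$$R^*\ge\max\left\{\tfrac12e^{-32\lambda_n},\ 1-4\sqrt{\lambda_n}\right\}. \tag{6}$$

*The bound (6) holds even if $x_i=\mu\sigma_is_i$, with $\mu$ known and $\sigma$ chosen independently of $s$.*

Each additional stage adds one term to the sum (5). In contrast to the calibrated case, feedback is now worth a power of $n$. Table I gives some values.

**Table I. The exponent $\gamma(k,m)$.**

| Looks $k$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| No feedback | 1 | 1.5 | 2 | 2.5 | 3 |
| Two stages | 1.5 | 3 | 5 | 7.5 | 10.5 |
| Full feedback | 1.5 | 3.75 | 9.5 | 26.25 | 81.75 |

For example, signals with constant $\mu$ are detectable exactly when $\beta<\gamma/(1+\gamma)$. With five looks, this means $\beta<2/3$ without feedback and $\beta<19/21$ with it.

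For full feedback,

$$\gamma(k,k)=\frac{(k-1)!}{2^{k-1}}\sum_{l=0}^{k-2}\frac{2^l}{l!}\ \sim\ e^2\,\frac{(k-1)!}{2^{k-1}}.$$

The threshold remains valid when $k$ grows, with no additional factor depending on $k$.

*Theorem 5.2: The conclusions of Theorem 5.1 hold for every sequence $m=k=k(n)\ge3$. In particular, $R^*\to0$ for all amplitudes satisfying (3) if and only if $\log n=O(\gamma(k,k))$.*

Let $k^*(n)$ be the least $k$ with $\gamma(k,k)\ge\log n$. Stirling's formula gives

$$k^*(n)=(1+o(1))\frac{\log\log n}{\log\log\log n}.$$

Since $\gamma(k^*-2,k^*-2)=o(\log n)$, we conclude that $k^*$ looks reach the calibrated limit (3) and $k^*-2$ looks do not.

These results permit arbitrary noise levels. The next one gives the threshold when their range is limited.

*Theorem 5.3: Fix $k\ge3$, $1\le m\le k$ and $b>0$. Restrict the noise levels to $1\le\sigma_i\le n^b$, and let $\mu^2=n^\alpha$. Then $R^*\to0$ if $\alpha>\alpha^*$ and $R^*\to1$ if $\alpha<\alpha^*$, where*

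$$\alpha^*=\beta-1+\frac{\min\{\beta,\ (k-1)b\}}{\gamma(k,m)}.$$

The penalty in the exponent thus rises linearly from zero, and a range of $n^{\beta/(k-1)}$ already incurs all of it.

Finally, the same exponent governs support estimation. Let $H^*$ be the infimum, over procedures producing an estimate $\hat s$, of

$$\frac1{n\epsilon}\,\mathbb E_s\sup_{(x,\sigma)\in\Theta(s)}\mathbb E_{x,\sigma}\,|\{i:\hat s_i\ne s_i\}|.$$

The empty estimate shows that $H^*\le1$.

*Theorem 5.4: In the setting of Theorem 5.1 or 5.2, $H^*\to0$ if $\mu^2n^{-\beta/\gamma}\to\infty$, and $H^*\to1$ if $\mu^2n^{-\beta/\gamma}\to0$.*

With $k^*$ looks, any $\mu\to\infty$ therefore suffices. This is the amplitude condition obtained in [3] with known noise levels and order $\log\log n$ looks.

## VI. Discussion and Conclusions

Feedback can replace calibration completely, using fewer looks than sign-based refinement takes in the calibrated problem. Algorithm 1 also handles signals of mixed sign and unequal amplitude in a single run, and it does not need to know $\mu$.

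Our tuning does use $\beta$, which the procedures of [1], [3] do not, and we have not determined the cost of removing that knowledge. The cases $k\le2$, where $\gamma<1$, are outside the theorems. The limiting risk when $\lambda_n$ tends to a positive constant also remains open.

## VII. Appendix

We begin with two lemmata. The first controls one refinement test.

*Lemma 7.1: Let $y=xa+\sigma z$, where $x\in\mathbb R$, $a\in\mathbb R^j\setminus\{0\}$, $j\ge2$ and $z\sim\mathcal N(0,I_j)$. Let $S$ be the squared sine of the angle between $y$ and $a$, and let $0<u\le1$. If $x=0$, then $\Pr(S\le u)\le u^{(j-1)/2}$. If $|x|\ge\mu\sigma$, then $\Pr(S>u)\le j/(u\mu^2\|a\|^2)$.*

*Proof:* If $x=0$, then $S\sim\mathrm{Beta}(\frac{j-1}2,\frac12)$. Its density ratio to $\mathrm{Beta}(\frac{j-1}2,1)$ is increasing, so it is stochastically larger. The latter law has distribution function $u^{(j-1)/2}$.

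If $x\neq0$, the distance from $xa$ to the line through $y$ is at most $\sigma\|z\|$. Hence $S\le\|z\|^2/(\mu^2\|a\|^2)$, and Markov's inequality applies. ∎

The second lemma is the main step in all of the threshold lower bounds. In its applications, $P$ and $Q$ are the laws without and with a signal at one sensor, and $t_h$ is the SNR given to that sensor through stage $h$. The lemma limits how quickly energy can be steered toward a signal.

*Lemma 7.2: Let $Q\ll P$ be probability measures with likelihood ratios $L_h$ on a filtration $\mathcal F_0\subset\dots\subset\mathcal F_m$, where $L_0=1$. Let $0=t_0\le t_1\le\dots\le t_m$ be bounded, with $t_h$ measurable with respect to $\mathcal F_{h-1}$. Put*

$$U_h=4(1+t_h),\qquad V_h=U_h^{1/(1+g_{h-1})},\qquad \tau=\mathbb E_P\,t_m.$$

*Suppose that for some $K\ge1$ and $T\in[0,\infty]$, we have $L_h\le KU_h^{d_h}$ on $\{t_h\le T\}$ for every $h\geq1$. Then*

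$$\mathbb E_Q\big[(V_h-4)_+\,;\ t_{h-1}\le T\big]\le4K\tau,\qquad h=1,\dots,m.$$

*Proof:* For $h=1$ we have $V_1-4=4t_1$, which has the same mean under $P$ and $Q$.

For $h\ge2$, put $\theta=1/(1+g_{h-1})$ and $F=U_{h-1}^{d_{h-1}}\ge1$. By (4), $F=V_{h-1}^{g_{h-1}}$, so $F^\theta=V_{h-1}^{1-\theta}$. The weighted arithmetic–geometric mean inequality gives

$$V_h=(U_h/F)^\theta\,V_{h-1}^{1-\theta}\le\theta\,U_h/F+(1-\theta)V_{h-1}.$$

Since $F\ge1$, it follows that

$$(V_h-4)_+\le4\theta\,t_h/F+(1-\theta)(V_{h-1}-4)_+ .$$

The variable $t_h/F$ is $\mathcal F_{h-1}$-measurable, so

$$\mathbb E_Q[t_h/F;\ t_{h-1}\le T]=\mathbb E_P[L_{h-1}t_h/F;\ t_{h-1}\le T]\le K\tau .$$

As $t_{h-1}\le T$ implies $t_{h-2}\le T$, induction completes the proof. ∎

We also use the function $\psi(u)=u-\log(1+u)=\int_0^u\frac{w}{1+w}\,dw\ge0$, defined for $u>-1$. It satisfies

$$\begin{aligned}
&\psi(u)\le u^2\quad(u\ge-\tfrac12), &&\psi(u)\le u^q\quad(u\ge0,\ 1\le q\le2),\\
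&\psi(u)\ge u^2/8\quad(u\le3), &&\psi(u)\ge(1+u)/3\quad(u\ge3).
\end{aligned} \tag{7}$$

Suppose an alternative has likelihood ratio $\prod_i(1-\epsilon+\epsilon L_i)$ with respect to a null law $P$, where $\mathbb E_PL_i=1$. Whether or not the $L_i$ are independent, the Kullback–Leibler divergence from $P$ to the alternative is

$$D=\sum_i\mathbb E_P\,\psi\big(\epsilon(L_i-1)\big). \tag{8}$$

By the Bretagnolle–Huber and Pinsker inequalities [11, Ch. 2], the sum of errors of any test is at least

$$\max\{\tfrac12e^{-D},\ 1-\sqrt{D/2}\}. \tag{9}$$

Throughout we write $p=1+1/\gamma$. Then $p\in(1,2]$ and $\lambda_n=n\mu^2\epsilon^p$.

### A. Proof of Theorems 5.1 and 5.2: Sufficiency

In Theorem 5.1 we may assume $m\le k-1$. In Theorem 5.2 we use only $k'=\min\{k,\lceil\log\log n\rceil\}$ looks, in $k'-1$ stages. For large $n$, if $k'<k$ then $\gamma(k',k')\ge\log n$, so this changes $\lambda_n$ by a factor of at most $e$. In both cases we may therefore assume that $k-m$ is positive and bounded, and that $m=O(\log\log n)$.

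Fix $\delta\in(0,1)$ and take

$$N=\lceil1/(\delta\epsilon)\rceil,\qquad G=\frac{\delta n}{6N},\qquad r=(\delta^2\epsilon)^{-1/\gamma}. \tag{10}$$

For large $n$ we have $N\le n$. We first analyze the algorithm with the abort rule removed. To do so, define $S_{i,h}$ for every sensor as though it had received all of the gains $a_j$. This does not change the sets $I^{(h)}$.

*Survival.* By Lemma 7.1 and $j_h-1\ge h$, a null sensor belongs to $I^{(h+1)}$ with probability at most

$$\big(r^{-1-g_{h-1}}/16\big)^{d_h}\le4^{-h}r^{-g_h}. \tag{11}$$

A given signal sensor in the pool is discarded with probability at most

$$\sum_{h=1}^m\frac{16j_h\,r^{1+g_{h-1}}}{\mu^2\,2^hG\,r^{g_{h-1}}}\le\frac{16(k-m+2)\,r}{\mu^2G}. \tag{12}$$

*Energy.* By (11), the expected energy used by a null sensor is at most

$$\sum_h2^hG\,r^{g_{h-1}}\cdot4^{-(h-1)}r^{-g_{h-1}}\le4G.$$

We have $g_{m-1}\le2\gamma/3$. For $k\ge4$ this follows from $d_m\ge3/2$, and for $k=3$ it is immediate. So for large $n$, no sensor can use more energy than

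$$2^{m+1}G\,r^{g_{m-1}}\le2^{m+1}G(\delta^2\epsilon)^{-2/3}\le G/\epsilon.$$

If the pool contains $M$ signal sensors, Markov's inequality now gives, uniformly over $\Theta(s)$,

$$\Pr(\text{abort})\le(4GN+GM/\epsilon)/n. \tag{13}$$

The average of this bound over $s$ is at most $\delta$.

*Errors.* By (11), the Type I error is at most $Nr^{-\gamma}\le2\delta$. The pool contains no signal with probability at most $e^{-1/\delta}\le\delta$. Otherwise we apply (12) to its first signal sensor. Using $r\le\delta^{-2}\epsilon^{-1/\gamma}$ and $G\ge\delta^2n\epsilon/12$, we obtain

$$R\le4\delta+\frac{192(k-m+2)}{\delta^4\lambda_n}$$

for all large $n$. If $\lambda_n\to\infty$, letting $\delta\to0$ sufficiently slowly gives $R\to0$. ∎

### B. Proof of Theorems 5.1 and 5.2: Necessity

We prove (6) for arbitrary $n\ge4$, $k\ge3$ and $m$. Note that $\epsilon\le1/2$.

Call a procedure *invariant* if it uses the data only through the ratios $Y_i^{(j)}/|Y_i^{(1)}|$. The following reduction adapts the Hunt–Stein averaging argument [12, Ch. 8].

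*Lemma 7.3: The risk of any procedure is at least the infimum of the risks of invariant procedures, with the same looks and stages, in the model $\sigma_i=1$, $x=\mu s$. The same holds for support estimation.*

*Proof:* Given a procedure $\Pi$, draw $W_i$ iid uniform on $[-\Lambda,\Lambda]$, and run $\Pi$ on the data $e^{W_i}Y_i^{(j)}/|Y_i^{(1)}|$. The resulting procedure is invariant, and it obeys any constraint on the gains that $\Pi$ always obeys.

When $\sigma_i=1$ and $x=\mu s$, the input to $\Pi$ is $\tilde\sigma_i(\phi_i^{(j)}\mu s_i+Z_i^{(j)})$, where $\log\tilde\sigma_i=W_i-\log|Y_i^{(1)}|$. Condition on $s$, on all the noise, and on the seed of $\Pi$. These determine $Y^{(1)}$. The conditional law of $\log\tilde\sigma$ is then within total variation distance

$$\min\Big\{1,\ \sum_i\big|\log|Y_i^{(1)}|\big|/(2\Lambda)\Big\}$$

of the law of $W$. With $n$ fixed, the mean of this quantity vanishes as $\Lambda\to\infty$. The same argument applies under the null hypothesis.

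The risk of the new procedure is thus within $o(1)$ of the average risk of $\Pi$ against $\sigma_i=e^{W_i}$ and $x_i=\mu\sigma_is_i$. That average is at most the worst-case risk of $\Pi$. ∎

Now fix an invariant procedure, take $\sigma_i=1$, and let $P$ be the null law. After $j$ looks, write

$$y_i=(Y_i^{(1)},\dots,Y_i^{(j)}),\qquad\omega_i=y_i/\|y_i\|,\qquad v_i=\mu(\phi_i^{(1)},\dots,\phi_i^{(j)}).$$

Let $\mathcal G_j$ be generated by the seed and the directions $\omega_1,\dots,\omega_n$. These $\sigma$-fields increase with $j$ and contain everything the procedure uses, including the $v_i$.

For a fixed support, the likelihood ratio of the full data is $\prod_{i:s_i=1}\exp(\langle v_i,y_i\rangle-\|v_i\|^2/2)$. Under $P$ the data are pure noise, so the norms $\|y_i\|$ are iid $\chi_j$ variables independent of $\mathcal G_j$. The likelihood ratio on $\mathcal G_j$ is therefore $\prod_{i:s_i=1}L_i^{(j)}$, where

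$$L_i^{(j)}=\frac{\int_0^\infty\rho^{j-1}\exp\big(-\rho^2/2+\rho\langle v_i,\omega_i\rangle-\|v_i\|^2/2\big)\,d\rho}{\int_0^\infty\rho^{j-1}e^{-\rho^2/2}\,d\rho}.$$

Averaging over $s$ shows that (8) holds with $L_i=L_i^{(k)}$.

*Lemma 7.4: Let $\tau_i=\mathbb E_P\|v_i\|^2$, evaluated after all $k$ looks. Then*

$$\mathbb E_P\,\psi(L_i-1)\le\tau_i/2,\qquad\mathbb E_P[L_i^p;\ L_i>4]\le28\tau_i.$$

*Proof:* Each gain is chosen before the corresponding noise is seen, so $\mathbb E_P\langle v_i,y_i\rangle=0$. The conditional Jensen inequality gives

$$\mathbb E_P\,\psi(L_i-1)=\mathbb E_P[-\log L_i]\le\tau_i/2.$$

Let $Q$ be the law with a signal at sensor $i$ alone. By (7),

$$Q(L_i>4)=\mathbb E_P[L_i;\ L_i>4]\le3\tau_i/2.$$

Next consider $j\ge2$ looks. Put $t=\|v_i\|^2$, and let $Z$ be standard normal. We use $\langle v_i,\omega_i\rangle\le\sqrt t$, Minkowski's inequality, and $\|Z\|_{j-1}\ge\sqrt{2/\pi}$. With expectations taken over $Z$ only,

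$$L_i^{(j)}\le\frac{\mathbb E(Z+\sqrt t)_+^{j-1}}{\mathbb EZ_+^{j-1}}\le2\big(1+\sqrt{\pi t/2}\big)^{j-1}\le2\big(4(1+t)\big)^{(j-1)/2}. \tag{14}$$

The final bound also holds for $j=1$, where $L_i^{(1)}\le2$.

Let $\mathcal F_0$ be generated by the seed. Let $\mathcal F_h$ and $t_h$ be the values of $\mathcal G_j$ and $\|v_i\|^2$ at the end of stage $h$. That stage ends no later than look $j_h$, so (14) verifies the hypothesis of Lemma 7.2 with $K=2$ and $T=\infty$. It also gives $L_i\le2V_m^\gamma$, whence $L_i^{1/\gamma}\le2V_m$. Therefore

$$\mathbb E_P[L_i^p;\ L_i>4]=\mathbb E_Q[L_i^{1/\gamma};\ L_i>4]\le8\,Q(L_i>4)+2\,\mathbb E_Q(V_m-4)_+\le28\tau_i.\quad∎$$

By (7), $\psi(\epsilon(L_i-1))$ is at most $8\epsilon^2\psi(L_i-1)$ when $L_i\le4$, and at most $(\epsilon L_i)^p$ otherwise. The energy constraint gives $\sum_i\tau_i\le n\mu^2$. Hence

$$D\le(4\epsilon^2+28\epsilon^p)\sum_i\tau_i\le32\lambda_n,$$

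and (6) follows from (9).

For the last assertion of Theorem 5.2, observe that (3) implies $\lambda_n\to\infty$ for every sequence $\mu(n)$ exactly when $n^{\beta/\gamma}$ is bounded. ∎

### C. Proof of Theorem 5.3

Put $B=n^b$, and note from (4) that $1+g_{m-1}=2\gamma/(k-1)$.

*Sufficiency.* If $\beta\le(k-1)b$, apply Theorem 5.1. Otherwise, assume as before that $m\le k-1$. Keep $N$ and $G$ as in (10), take $r=B^{(k-1)/\gamma}$, and replace the last refinement test by

$$|Y_i^{(k)}|>2B\sqrt{\log n}.$$

This $r$ is smaller than the one in (10), so (13) still holds. The Type I error is at most $2N/n^2\to0$.

Since $\mu^2G/r\ge\delta^2n^{\alpha-\alpha^*}/12$, the bound (12) shows that a given signal sensor reaches the last stage with probability tending to one. There,

$$\mu^2a_k^2\ge(\mu^2G/r)\,r^{1+g_{m-1}}=(\mu^2G/r)B^2\gg B^2\log n.$$

As $|Y_i^{(k)}|\ge\sigma_i(\mu a_k-|Z_i^{(k)}|)$ and $\sigma_i\ge1$, the sensor passes the last test with probability tending to one. Thus $\limsup R\le2\delta$, and $\delta$ is arbitrary.

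*Necessity.* We use independent priors at the sensors. At a null sensor, $\sigma_i$ is uniform on the $J=1+\lfloor\log_2B\rfloor$ powers of two in $[1,B]$. At a signal sensor, $\sigma_i=1$ and $x_i/\mu$ is uniform on $[1,2]$.

Let $P$ be the null mixture, and use the filtration of the full data. Given the seed, the gains are functions of past data. The density of the observations therefore factors over sensors, and (8) holds with $L_i=f_1(y_i)/f_0(y_i)$. Writing $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density,

$$f_0(y)=\frac1J\sum_\sigma\varphi_{\sigma^2I}(y),\qquad f_1(y)=\int_1^2\varphi_I(y-\xi v_i)\,d\xi\le19\,\varphi_{I+v_iv_i^\top}(y).$$

The inequality holds because the standard normal density exceeds $1/19$ on $[1,2]$.

Take $n$ large, and let $T=B^2/4-1$. If $t=\|v_i\|^2\le T$, the null prior has an atom $\sigma$ with $1+t\le\sigma^2\le4(1+t)$. After $j$ looks, this atom satisfies $\varphi_{I+v_iv_i^\top}\le\sigma^j(1+t)^{-1/2}\varphi_{\sigma^2I}$. Hence

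$$f_1/f_0\le K\big(4(1+t)\big)^{(j-1)/2},\qquad K=38J=O(\log n).$$

So Lemma 7.2 applies, with $Q$ the mixture having a signal at sensor $i$ alone.

On $\{t_{h-1}\le T<t_h\}$ we have $V_h\ge B^{2/(1+g_{m-1})}=B^{(k-1)/\gamma}$, which exceeds 8 for large $n$. Markov's inequality and a sum over $h$ give

$$Q(t_m>T)\le8mK\tau_i\,B^{-(k-1)/\gamma}.$$

Put $L_*=8^\gamma K$, and split the $i$th term of (8) into three parts, using (7).

- The event $\{L_i\le L_*\}$ contributes at most $\epsilon^2L_*^2$.
- The event $\{L_i>L_*,\ t_m>T\}$ contributes at most $\epsilon\,Q(t_m>T)$.
- On $\{L_i>L_*,\ t_m\le T\}$ we have $L_i\le KV_m^\gamma$. Thus $V_m>8$ and $L_i^{1/\gamma}\le2K(V_m-4)$. By Lemma 7.2, this event contributes at most $8K^2\epsilon^p\tau_i$.

Summing over $i$,

$$D\le n\epsilon^2L_*^2+8mK\,n\epsilon\mu^2B^{-(k-1)/\gamma}+8K^2n\mu^2\epsilon^p.$$

The first term vanishes because $\beta>1/2$. The other two vanish when $\alpha<\alpha^*$. Now apply (9). ∎

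### D. Proof of Theorem 5.4

*Sufficiency.* Make the same reductions as in part A. Run Algorithm 1 with $N=n$, $G=\delta/6$ and $r$ as in (10), and use its output as the estimated support.

By (11), the expected number of false inclusions is at most $\delta^2n\epsilon$. Given $s_i=1$, we have $\mathbb EM\le1+n\epsilon\le2n\epsilon$, so the average of (13) is still at most $\delta$. Together with (12), this gives

$$H^*\le\delta^2+\delta+\frac{96(k-m+2)}{\delta^3\mu^2\epsilon^{1/\gamma}}$$

for large $n$. Since $\delta$ is arbitrary, the claim follows.

*Necessity.* By Lemma 7.3, consider an invariant procedure. Fix $i$, and let $P$ and $Q$ be the laws given $s_i=0$ and $s_i=1$. Add to the seed the variables $s_l$ and $Z_l^{(j)}$ for all $l\ne i$.

Under $P$, sensor $i$ records pure noise independent of this enlarged seed. The formula for $L_i$ and the proof of Lemma 7.4 are therefore unchanged. Now $\tau_i=\mathbb E[\|v_i\|^2\mid s_i=0]$, so $\sum_i\tau_i\le n\mu^2/(1-\epsilon)\le2n\mu^2$.

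Put $f_i=P(\hat s_i=1)$ and $q_i=Q(\hat s_i=1)$. Splitting at $L_i=4$ and applying Hölder's inequality gives

$$q_i\le4f_i+(28\tau_i)^{1/p}f_i^{1-1/p}.$$

A second application of Hölder's inequality shows that the averages over $i$ satisfy

$$\bar q\le4\bar f+\big(56\mu^2\bar f^{1/\gamma}\big)^{1/p}.$$

The normalized error equals $1-\bar q+(1-\epsilon)\bar f/\epsilon$. If $\bar f\ge2\epsilon$, this is at least 1. Otherwise $\bar q\le8\epsilon+(112\mu^2\epsilon^{1/\gamma})^{1/p}$, which tends to zero because $1/p\ge1/2$. ∎

### E. Proof of Proposition 3.2

The rule of [1] spreads energy $n/k$ evenly over the current set at each look, and these sets are nested. Under the null hypothesis, the size of the last set is Binomial$(n,2^{-(k-1)})$. With probability tending to one it is at least $n2^{-k}$, in which case no sensor receives total energy above $2^k$.

Modify the procedure to stop and reject just before any sensor would exceed this cap. The Type I error rises by $o(1)$, and the Type II error does not rise. The reduction in Lemma 7.3 preserves the cap. Since $\mathbb E_P(L_i-1)^2\le\sup L_i$, the bounds (7), (8) and (14) give

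$$D\le2n\epsilon^2\big(4(1+2^k\mu^2)\big)^{(k-1)/2}=n^{1-2\beta}e^{O((\log\log n)^2)}\to0.$$

The claim follows from (9). ∎

## References

[1] J. Haupt, R. Castro, and R. Nowak, "Adaptive discovery of sparse signals in noise," in *Proc. Asilomar Conf. on Signals, Systems and Computers*, 2008.

[2] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, no. 3, pp. 962–994, 2004.

[3] J. Haupt, R. Castro, and R. Nowak, "Distilled sensing: Adaptive sampling for sparse detection and estimation," *IEEE Trans. Inform. Theory*, vol. 57, pp. 6222–6235, 2011.

[4] R. Castro, "Adaptive sensing performance lower bounds for sparse signal detection and support estimation," *Bernoulli*, vol. 20, no. 4, pp. 2217–2246, 2014.

[5] M. Malloy, G. Tang, and R. Nowak, "The sample complexity of search over multiple populations," arXiv:1209.1380, 2012.

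[6] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna, "Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons," in *Proc. COLT*, 2017.

[7] J. Chhor, R. Mukherjee, and S. Sen, "Sparse signal detection in heteroscedastic Gaussian sequence models: Sharp minimax rates," arXiv:2211.08580, 2022.

[8] A. Carpentier and N. Verzelen, "Adaptive estimation of the sparsity in the Gaussian vector model," arXiv:1703.00167, 2017.

[9] A. Delaigle, P. Hall, and J. Jin, "Robustness and accuracy of methods for high dimensional data analysis based on Student's t statistic," arXiv:1001.3886, 2010.

[10] C. Stein, "A two-sample test for a linear hypothesis whose power is independent of the variance," *Ann. Math. Statist.*, vol. 16, pp. 243–258, 1945.

[11] A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[12] E. Lehmann and J. Romano, *Testing Statistical Hypotheses*, 3rd ed., Springer, New York, 2005.
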